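\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Er}{\mathcal{E}_{\mathrm{reg}}}
\newcommand{\Oc}{\mathcal{O}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Connectivity Criterion for Ultimately Bounded\\ Context-triggered Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a smooth control-affine plant whose environment selects, at arbitrary times, one of finitely many set-points. The controller reacts by switching between locally Lipschitz feedback laws. We ask whether these laws can be chosen so that each one stabilizes its set-point globally and the switched system is ultimately bounded. We prove that this requires the set-points to lie in one connected component of the equilibrium set of the plant, even if the controller has a continuous internal state in a Euclidean space. Conversely, smooth static laws suffice if the state dimension is $n=2$ or $n\ge4$, one set-point has a smooth global stabilizer that is locally exponential, and the set-points are joined by regular equilibria (controllable linearization and rank conditions). For generic plants with $n\ge5$ states and $2\le m<n$ inputs, the two connectivity conditions coincide for regular set-points. We also give a planar plant with two globally stabilizable set-points for which every pair of static stabilizers has an unbounded solution under every dwell time.
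\end{abstract}

\section{INTRODUCTION}

Controllers for temporal logic specifications are often built in two layers. A logical layer selects the current objective, and a feedback law obtained from a control Lyapunov function (CLF) pursues it. In the context-triggered design of Nayak, Egidio, Della Rossa, Schmuck and Jungers~\cite{nayak}, the environment may change the objective at any instant, and the feedback law changes with it.

This reactivity can destroy boundedness, already for mode-target specifications~\cite{balkan} in which every target has a global CLF. Section VI-C of~\cite{nayak} points this out, suggests an enclosing wall or a dwell time as remedies, and leaves the formal study of the phenomenon open. The basic question is whether the instability is a defect of the chosen feedback laws, which a better low-level design would remove, or a property of the plant. This paper shows that both cases occur. Under the regularity assumptions stated below, the set of equilibria of the plant tells them apart.

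\subsection{Motivating Example, Challenges and Contributions}

\noindent\textbf{Example.} Consider the plant
\begin{equation}\label{eq:ex}
\dot x_1=\frac{\sin x_2}{1+x_1^2},\qquad \dot x_2=\frac{u}{1+x_1^2},\qquad x\in\R^2,\quad |u|<2 .
\end{equation}
Up to a change of time scale, it describes the lateral offset $x_1$ and the accumulated heading $x_2$ of a vehicle. Its equilibria form the lines $x_2\in\pi\mathbb Z$. Each of the points $(0,0)$, $(100,0)$ and $(0,2\pi)$ can be globally stabilized by smooth feedback. The first two have stabilizers that tolerate arbitrary switching. The first and the third do not, whatever stabilizers and whatever dwell time are chosen.

\smallskip
\noindent\textbf{Challenges.} \emph{First}, a negative answer must hold for all feedback laws at once. \emph{Second}, a positive answer needs global static laws, while a path of equilibria provides only local information. Steering slowly along the path works close to it. But solutions that narrowly miss the path can be carried along it, released, and brought back by the global flow, so that they may circulate forever.

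\smallskip
\noindent\textbf{Contribution.} For control-affine plants with a convex input set, we prove the following.
\begin{enumerate}
\item If the targets lie in different components of the equilibrium set, no family of locally Lipschitz stabilizers, static or dynamic, is ultimately bounded under arbitrary switching (Theorem~\ref{thm:nec}).
\item Let $n=2$ or $n\ge4$, and let one target have a smooth global stabilizer that is locally exponential. If the targets are joined by regular equilibria, then all of them have smooth static global stabilizers under which every switched solution ends in an arbitrarily thin tube around a connecting path (Theorem~\ref{thm:suf}).
\item Under these assumptions on $n$ and on one target, the two results give an exact criterion for regular targets of nondegenerate plants. This class contains all plants whose equilibria are all regular, and generic plants with $n\ge5$ and $2\le m<n$ (Corollary~\ref{cor:iff} and Proposition~\ref{prop:gen}).
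\end{enumerate}
The second result does not assume that the other targets are globally stabilizable. It proves that they are. The case $n=3$ remains open for static laws, and we cover it with two controller states.

\subsection{Literature Review}

Three lines of work are related to ours. \emph{First}, boundedness of switched systems with several equilibria has been analyzed for given subsystems, see e.g.~\cite{affine,veer}. The closest precursor of Theorem~\ref{thm:nec} is due to Boscain, Charlot and Sigalotti~\cite{bcs}. For two given planar vector fields with a common stable equilibrium, they show that points where the fields are opposite obstruct attractivity, and that an unbounded curve of such points generically causes unboundedness. We use the same points, and show that the plant forces them to exist for every design.

\emph{Second}, switching between stabilizing controllers of a linear plant can be made stable by a suitable realization~\cite{hm}. For nonlinear plants, uniting two stabilizers of the same point by a continuous static law is not always possible~\cite{pp}, and sufficient conditions on the two CLFs are given in~\cite{ap}. Degree arguments are the classical source of obstructions to the stabilization of a single set~\cite{kz,coron90,kvalheim}.

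\emph{Third}, slow motion along a path of equilibria underlies gain scheduling~\cite{rs} and the quasi-static deformation method of Coron and Tr\'elat~\cite{ct}, in which connected components of steady states also play a central role. Lemma~\ref{lem:local} is a static version of this local idea, and our contribution is to make it global. To do so we borrow two further tools: controllability of the linearization along suitably chosen trajectories, as in~\cite{coron94}, and the cutoff argument behind Gromov's local flexibility lemma~\cite{bh}.

\section{PRELIMINARIES}

\subsection{Dynamical Systems}

A \emph{plant} is a system
\begin{equation}\label{eq:plant}
\dot x=F(x,u):=f(x)+G(x)u,\qquad x\in X,\quad u\in U,
\end{equation}
where $X\subseteq\R^n$ is open, $n\ge2$, $U\subseteq\R^m$ is open and convex, $m\ge1$, and $f,G$ are smooth, i.e., $C^\infty$. For a feedback $k:X\to U$ we write $F_k(x):=F(x,k(x))$. Differentials $dV$ are row vectors, and $V$ is \emph{proper} if its sublevel sets are compact. An equilibrium is \emph{globally asymptotically stable} (GAS) if it is Lyapunov stable and all solutions exist in the state space for all $t\ge0$ and converge to it.

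\begin{definition}
A \emph{smooth stabilizer} of $e\in X$ is a smooth $k:X\to U$ such that $e$ is GAS for $F_k$ and $DF_k(e)$ is Hurwitz.
\end{definition}

\begin{definition}\label{def:reg}
The \emph{equilibrium set} is $\Ec:=\{(x,u)\in X\times U\mid F(x,u)=0\}$. At a point of $\Ec$ let $A:=\partial_xF(x,u)$ and $B:=G(x)$. The point is \emph{regular} if $\rank B=m$, the pair $(A,B)$ is controllable and, in the case $m=2$ only, $\rank[B\ \ AB]=4$. The regular points form the set $\Er$. For open $\Oc\subseteq X$, the parts of these sets with $x\in\Oc$ are denoted by $\Ec(\Oc)$ and $\Er(\Oc)$.
\end{definition}

At a regular point $[A\ \ B]$ is onto, so $\Er$ is an $m$-dimensional manifold. Since $\rank B=m$, its projection to $X$ is an injective immersion.

\subsection{Lyapunov Functions, Degree and General Position}

We use three known results.

\begin{lemma}[\cite{cls,tp}]\label{lem:conv}
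Let $\mathcal F$ be an upper semicontinuous set-valued map on $X$ with nonempty compact convex values, and let $e$ be GAS for $\dot x\in\mathcal F(x)$, with respect to all solutions. Then there is a smooth proper $V:X\to\R_+$, vanishing only at $e$, such that $dV(x)v\le-V(x)$ for all $v\in\mathcal F(x)$.
\end{lemma}

In particular, every smooth stabilizer comes with a CLF on all of $X$.

\begin{lemma}[\cite{kz,mawhin}]\label{lem:deg}
Let $D\subset\R^d$ be open and bounded, and let $Y:\overline D\times[0,1]\to\R^d$ be continuous without zeros on $\partial D\times[0,1]$. If $Y(\cdot,0)$ has nonzero degree on $D$, then some connected set of zeros of $Y$ meets both $D\times\{0\}$ and $D\times\{1\}$. The degree is $(-1)^d$ if $Y(\cdot,0)$ is locally Lipschitz and has exactly one zero, which is asymptotically stable.
\end{lemma}

\begin{lemma}[{parametric transversality~\cite{hirsch}}]\label{lem:sard}
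Let $\Psi(w,p)\in\R^d$ be smooth on an open set of pairs of real vectors, with $\dim p<d$. If $\partial_w\Psi$ is onto at every zero of $\Psi$, then $\Psi(w,\cdot)$ has no zero for almost every $w$.
\end{lemma}

\section{PROBLEM STATEMENT}

Fix a plant, an open set $\Oc\subseteq X$, and distinct \emph{targets} $(e_i,u_i)\in\Ec(\Oc)$, $i=1,\dots,M$, with $\rank G(e_i)=m$. The environment chooses a \emph{switching signal} $\sigma:\R_+\to\{1,\dots,M\}$, which is right-continuous and has finitely many jumps in bounded intervals.

\begin{definition}
A \emph{context-triggered controller of order $q\ge0$} is a family of locally Lipschitz maps $(k_i,h_i):X\times\R^q\to U\times\R^q$, $i=1,\dots,M$. Its closed loop is
\begin{equation}\label{eq:cl}
\dot x=F\big(x,k_{\sigma(t)}(x,z)\big),\qquad \dot z=h_{\sigma(t)}(x,z).
\end{equation}
It is \emph{static} if $q=0$.
\end{definition}

\begin{problem}\label{prob}
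Find a context-triggered controller such that
\begin{enumerate}
\item[(i)] for each constant signal $\sigma\equiv i$, some point $(e_i,z_i)$ is GAS for~\eqref{eq:cl}, and
\item[(ii)] there is a compact set $K\subset\Oc\times\R^q$ such that, under every switching signal, every solution exists for all $t\ge0$ and eventually stays in $K$.
\end{enumerate}
\end{problem}

For $X=\Oc=\R^n$ and $q=0$, this is the setting of~\cite[Sec.~VI-C]{nayak} with ultimate boundedness as the requirement. In general, the complement of $X$ must always be avoided and the complement of $\Oc$ must eventually be avoided. These are the two kinds of obstacles in the reach-while-avoid objectives of~\cite{nayak}. Writing $\mathcal M_i$ for $\sigma=i$, a solution of Problem~\ref{prob} enforces
\[
\square X\ \wedge\ \Diamond\square\,\Oc\ \wedge\ \bigwedge_{i=1}^M\big(\Diamond\square\,\mathcal M_i\Rightarrow\Diamond\square\,\mathcal T_i\big)
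\]
for all neighborhoods $\mathcal T_i$ of the points $e_i$.

\section{RESULTS AND SYNTHESIS OVERVIEW}

\subsection{The Connectivity Criterion}

\begin{theorem}\label{thm:nec}
Suppose that the targets do not lie in one connected component of $\Ec(\Oc)$. Take any context-triggered controller satisfying item (i) of Problem~\ref{prob}, and any compact $K\subset\Oc\times\R^q$. Then, under some switching signal, some solution defined on $\R_+$ never meets $K$. In particular, Problem~\ref{prob} has no solution of any order.
\end{theorem}

\begin{theorem}\label{thm:suf}
Let $n=2$ or $n\ge4$. Suppose that $e_1$ has a smooth stabilizer $k_0$ and that the targets lie in one connected component of $\Er(\Oc)$. Then Problem~\ref{prob} has a static solution in which each $k_i$ is a smooth stabilizer of $e_i$ and equals $k_0$ outside a compact subset of $\Oc$.
\end{theorem}

Theorem~\ref{thm:suf} is proved in Section~\ref{sec:details} and Theorem~\ref{thm:nec} in Section~\ref{sec:obs}. Taking $M=2$ and $\Oc=X$ gives a statement that does not involve switching.

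\begin{corollary}
Let $n=2$ or $n\ge4$. If one point of a connected component of $\Er$ has a smooth stabilizer on $X$, then every point of that component has one.
\end{corollary}

Call a plant \emph{nondegenerate} if $\Ec$ is an $m$-dimensional submanifold in which $\Ec\setminus\Er$ is contained in finitely many submanifolds of codimension at least two. This includes the case $\Ec=\Er$.

\begin{corollary}\label{cor:iff}
Let the plant be nondegenerate with $n=2$ or $n\ge4$. Let the targets be regular, and let $e_1$ have a smooth stabilizer. Then the following are equivalent:
\begin{enumerate}
\item[(a)] Problem~\ref{prob} has a solution of some order;
\item[(b)] Problem~\ref{prob} has a smooth static solution;
\item[(c)] the targets lie in one connected component of $\Ec(\Oc)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Theorem~\ref{thm:nec}. A connected manifold stays connected after removing a closed set contained in finitely many submanifolds of codimension at least two. Hence (c) puts the targets in one component of $\Er(\Oc)$, and Theorem~\ref{thm:suf} gives (b).
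\end{proof}

\begin{proposition}\label{prop:gen}
Let $n\ge5$ and $2\le m<n$. For every plant and almost every $(a,H,D)\in\R^n\times\R^{n\times n}\times\R^{n\times m}$, the plant with data $f(x)+a+Hx$ and $G(x)+D$ is nondegenerate.
\end{proposition}

\begin{proof}
The pairs $(A,B)$ that violate Definition~\ref{def:reg} form a semialgebraic set. The condition $\rank B<m$ has codimension $n-m+1$. Uncontrollability has codimension $m$, by the Hautus test. For $m=2$ and $\rank B=2$, the condition $\rank[B\ \ AB]<4$ has codimension $n-3$. So this set is a finite union of submanifolds $S_j$ of codimension at least two.

The derivative of the triple $(F,\partial_xF,G)$ of the perturbed plant with respect to $(a,H,D)$ is onto. By the transversality theorem~\cite{hirsch}, for almost every $(a,H,D)$ the value $0$ is regular for $F$, and the triple, as a function of $(x,u)$, is transverse to every $\{0\}\times S_j$. This gives the claim.
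\end{proof}

\begin{remark}
Append two integrators $\dot z=v\in\R^2$ to the plant, with region $\Oc\times\R^2$, targets $(e_i,0)$ and stabilizer $(k_0(x),-z)$. The new plant has at least four states and three inputs. So, if a controller of order two is allowed, Theorem~\ref{thm:suf} solves Problem~\ref{prob} also for $n=3$, and without the extra rank condition for $m=2$.
\end{remark}

\subsection{The Construction}

The proof of Theorem~\ref{thm:suf} has four steps. First, we run an arc of equilibria through the targets and design a local law that attracts the state to the arc and moves it along the arc at a prescribed speed. Second, we modify $k_0$ so that it has a Lyapunov function which decreases along the arc towards $e_1$. This step excludes circulating solutions, and it is where $n\ne3$ is used. Third, we deform this function near the arc until it also fits the local law. Finally, we blend the local and the global law.

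\section{SYNTHESIS DETAILS}\label{sec:details}

Throughout this section the hypotheses of Theorem~\ref{thm:suf} hold. Finitely many points of a connected manifold lie on a smooth embedded arc. So there is an embedding $(\gamma,\bar u):[-4,4]\to\Er(\Oc)$ with $\gamma(s_i)=e_i$, where $s_1=0$ and $|s_i|<1$. The curve $\gamma$ is embedded in $\Oc$. Put $\Gamma:=\gamma([-3,3])$, and let $A(s),B(s)$ be the linearization at $(\gamma(s),\bar u(s))$. We have
\begin{equation}\label{eq:tan}
A\gamma'+B\bar u'=0,\qquad F_k(\gamma(s))=B(s)\big(k(\gamma(s))-\bar u(s)\big)
\end{equation}
for every feedback $k$. Moreover,
\begin{equation}\label{eq:notin}
m\le2\quad\Longrightarrow\quad\gamma'(s)\notin\im B(s)\ \text{ for all }s.
\end{equation}
Indeed, if $\gamma'=Bw$, then $w\neq0$ and $ABw\in\im B$ by~\eqref{eq:tan}. This contradicts controllability if $m=1$, and the rank condition if $m=2$.

\subsection{Motion along the Arc}

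\begin{lemma}\label{lem:local}
There are coordinates $(s,y)\in\R\times\R^{n-1}$, of the form $x=\gamma(s)+N(s)y$, on a neighborhood of $\Gamma$ in $\Oc$ such that:
\begin{enumerate}
\item[(i)] $W_0:=s^2+|y|^2$ satisfies $dW_0\,F_{k_0}<0$ on a punctured neighborhood of $e_1$;
\item[(ii)] $ds\,B\ne0$ on $\Gamma$;
\item[(iii)] there are $c,C>0$ and a smooth law $\kappa(x,v)\in U$, defined for $x$ near $\Gamma$ and small $v\in\R$, under which
\begin{equation}\label{eq:local}
\dot s=v,\qquad y^\top\dot y\le-c|y|^2+C|y||v| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose a smooth family $P(s)\succ0$ such that
\begin{equation}\label{eq:clf}
\eta\ne0,\quad B^\top P\eta=0\quad\Longrightarrow\quad\eta^\top PA\eta<0 .
\end{equation}
For fixed $s$, any Lyapunov matrix of a stabilized linearization satisfies~\eqref{eq:clf}. In terms of $Q=P^{-1}$, the condition says that $p^\top AQp<0$ for all unit vectors $p$ with $B^\top p=0$. This is convex in $Q$ and open in $s$, so a partition of unity gives a smooth family. We let $P(0)$ be a Lyapunov matrix of $DF_{k_0}(e_1)$, scaled so that $\gamma'(0)^\top P(0)\gamma'(0)=1$.

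Choose a smooth $n\times(n-1)$ matrix $N(s)$ with $N^\top PN=I$ and $N^\top P\gamma'=0$. Then $x=\gamma(s)+N(s)y$ defines coordinates near $\Gamma$, and on the curve
\[
ds=\frac{\gamma'^\top P}{\gamma'^\top P\gamma'},\qquad dy=N^\top P .
\]
The quadratic part of $W_0$ at $e_1$ is $(x-e_1)^\top P(0)(x-e_1)$, which proves (i). Let $b:=B^\top P\gamma'$. If $b=0$, then $\gamma'^\top PA\gamma'=-b^\top\bar u'=0$, contrary to~\eqref{eq:clf}. This proves (ii).

For $\mu>0$ define
\[
L:=-\frac{b\,\gamma'^\top PA}{|b|^2}-\mu\Big(I-\frac{bb^\top}{|b|^2}\Big)B^\top P .
\]
Then $\gamma'^\top P(A+BL)=0$. For $\xi=Ny\neq0$, put $\eta:=\xi-\gamma'\,b^\top B^\top P\xi/|b|^2\ne0$. A direct computation gives
\[
\xi^\top P(A+BL)\xi=\eta^\top PA\xi-\mu|B^\top P\eta|^2 .
\]
If $B^\top P\eta=0$, then $\eta^\top PA\gamma'=0$ by~\eqref{eq:tan}, so $\eta^\top PA\xi=\eta^\top PA\eta<0$. By compactness of $\{|s|\le4,\ |y|=1\}$, for large $\mu$ the displayed expression is at most $-2c|y|^2$ for some $c>0$.

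Finally, let $\kappa(x,v):=\bar u(s)+LNy+\omega b$, where the scalar $\omega$ solves $ds\,F(x,\kappa)=v$. This equation is affine in $\omega$, and its coefficient $ds\,G(x)b$ is positive near $\Gamma$. Since $F(x,\bar u+LNy)=(A+BL)Ny+O(|y|^2)$, we get $\omega=O(|y|^2+|v|)$. Therefore
\[
\dot y=N^\top P(A+BL)Ny+O(|y|^2+|v|),
\]
which gives~\eqref{eq:local} for small $y$. For small $y$ and $v$ we have $\kappa\in U$, since $U$ is open.
\end{proof}

\subsection{A Lyapunov Function that Is Monotone along the Arc}

Call $(k,V)$ a \emph{Lyapunov pair} if $k:X\to U$ is smooth and equals $k_0$ outside a compact subset of $\Oc$, $V:X\to\R$ is smooth and proper, and $dV\,F_k<0$ on $X\setminus\{e_1\}$.

\begin{lemma}\label{lem:mono}
There is a Lyapunov pair $(k,V)$ such that $V=W_0$ near $e_1$ and $\varphi:=V\circ\gamma$ satisfies $s\varphi'(s)>0$ for $0<|s|\le3$.
\end{lemma}

\begin{proof}
Let $V_0$ be given by Lemma~\ref{lem:conv} for $F_{k_0}$. Fix $\rho\in(0,1)$ so small that $\Omega:=\{W_0\le4\rho^2\}$ is a compact ball in the coordinates $(s,y)$ and $dW_0\,F_{k_0}<0$ on $\Omega\setminus\{e_1\}$. Put $\Gamma':=\gamma(\{\rho\le|s|\le3\})$. Call a smooth $k:X\to U$ \emph{admissible} if it equals $k_0$ outside a compact subset of $\Oc\setminus\{e_1\}$ and
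\begin{equation}\label{eq:adm}
dV_0\,F_k<0\ \text{ on }X\setminus\{e_1\},\qquad dW_0\,F_k<0\ \text{ on }\Omega\setminus\{e_1\}.
\end{equation}
Admissibility is preserved by small perturbations supported in a fixed compact subset of $\Oc\setminus\{e_1\}$. The inequalities~\eqref{eq:adm} are strict and convex in the input. So a smooth $U$-valued law defined near $\Gamma'$ that satisfies them on $\Gamma'$ can be blended into an admissible feedback, using a cutoff equal to one near $\Gamma'$.

\smallskip
\emph{Step 1: an admissible $k$ for which $F_k$ and $\gamma'$ are linearly independent on $\Gamma'$.} If $m\le2$, then $k_0$ has this property by~\eqref{eq:tan} and~\eqref{eq:notin}. If $m\ge3$, add a small constant $w$ to $k_0$ near $\Gamma'$. Dependence at $\gamma(s)$ forces
\[
w=aB(s)^\dagger\gamma'(s)+\bar u(s)-k_0(\gamma(s))\quad\text{for some }a\in\R,
\]
where $\dagger$ denotes the pseudoinverse. These values form the smooth image of a two-dimensional set, so almost every $w$ avoids them.

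\smallskip
\emph{Step 2 (for $n\ge4$): controllability along orbits.} For $\theta\in(0,1]$, consider near $\Gamma'$ the law $k^\theta:=\bar u(s)+\theta(k-\bar u(s))$. On $\Gamma'$ we have $F_{k^\theta}=\theta F_k$. So $k^\theta$ satisfies~\eqref{eq:adm} there and retains the property of Step~1. At $\theta=0$ the vector field vanishes on the curve, with Jacobian $\tilde A=A+B\bar u'ds$. Its iterated Lie brackets with the columns $g_l$ of $G$ are therefore $(-\tilde A)^jg_l$ on the curve. For $0\le j<n$ these span $\R^n$, since $(\tilde A,B)$ is controllable. Spanning persists on $\Gamma'$ for small $\theta>0$. After blending and renaming, we have an admissible $k$ as in Step~1 with
\begin{equation}\label{eq:span}
\operatorname{span}\{\operatorname{ad}^j_{F_k}g_l(x)\mid 0\le j<n,\ 1\le l\le m\}=\R^n\qquad(x\in\Gamma').
\end{equation}

\emph{Step 3 (for $n\ge4$): no orbit meets $\Gamma'$ twice.} Let $\Phi^t$ be the flow of $F_k$. By Step~1, there is $T_0>0$ such that $(x,t)\mapsto\Phi^t(x)$ embeds $\Gamma'\times[0,T_0]$. There is $T_1>T_0$ such that $V_0(\Phi^{T_1}(x))<\min_{\Gamma'}V_0$ for all $x\in\Gamma'$. Both facts persist under $C^1$-small admissible perturbations of $k$. They exclude return times outside $[T_0,T_1]$.

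Fix $x\in\Gamma'$ and $T\in[T_0,T_1]$. The derivative of $\Phi^T(x)$ in the direction of a smooth feedback perturbation $h$, compactly supported in $\Oc\setminus\{e_1\}$, is
\[
D\Phi^T(x)\int_0^T D\Phi^t(x)^{-1}G(\Phi^t(x))\,h(\Phi^t(x))\,dt .
\]
These vectors span $\R^n$. Indeed, the orbit segment is embedded because $V_0$ decreases along it. So $h(\Phi^t(x))$ can be any smooth function supported in a short interval $(0,\varepsilon)$. A row vector $p$ annihilating all the integrals thus satisfies $p\,D\Phi^t(x)^{-1}g_l(\Phi^t(x))=0$ for small $t\ge0$. The $j$-th derivative at $t=0$ gives $p\operatorname{ad}^j_{F_k}g_l(x)=0$, and $p=0$ by~\eqref{eq:span}.

By compactness, finitely many perturbations $h_1,\dots,h_d$ suffice for all $(x,T)$. Let $\Phi_w$ be the flow for $k+\sum_jw_jh_j$, and set
\[
\Psi(w,s,T,s'):=\Phi^T_w(\gamma(s))-\gamma(s').
\]
Then $\partial_w\Psi$ is onto for small $w$ and for $(s,T,s')$ near the compact set given by $\rho\le|s|,|s'|\le3$ and $T_0\le T\le T_1$. Since $3<n$, Lemma~\ref{lem:sard} gives an arbitrarily small $w$ for which $\Psi(w,\cdot)$ has no zero there. We replace $k$ by the perturbed feedback, which still satisfies Step~1.

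\smallskip
\emph{Step 4: adding motion along the arc.} For $n=2$, regularity forces $m=1$, and we keep $k=k_0$. In both cases define
\[
\mathcal F(x):=\begin{cases}\operatorname{conv}\{F_k(x),-s\gamma'(s)\},&x=\gamma(s)\in\Gamma,\\ \{F_k(x)\},&x\notin\Gamma.\end{cases}
\]
This map is upper semicontinuous. We claim that $e_1$ is GAS for $\dot x\in\mathcal F(x)$. Along any solution $V_0\le\max\{V_0(x(0)),\max_\Gamma V_0\}$, so maximal solutions stay in compact sets and exist for all $t\geq0$. On $\Omega\setminus\{e_1\}$ all velocities in $\mathcal F$ strictly decrease $W_0$. So it suffices to show that every solution meets $\Omega$.

Suppose that a solution avoids $\Omega$. By Step~1, its excursions from $\Gamma'$ to $\Gamma'$ have a positive minimal duration. Also by Step~1, while it remains on $\Gamma'$ its velocity equals $-s\gamma'(s)$. It is thus a locally finite concatenation of orbit segments of $F_k$ and of \emph{slides} along $\Gamma'$ with $\dot s=-s$. Each slide has finite duration. If $n\ge4$, there is at most one slide by Step~3. The solution then ends with an orbit of $F_k$, which converges to $e_1$, a contradiction.

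Let $n=2$, and put $J:=DF_k(e_1)$. The determinant $\det[F_k(\gamma(s)),\,s\gamma'(s)]$ is nonzero for $s\neq0$ and equals $s^2\det[J\gamma'(0),\gamma'(0)]+O(s^3)$. Here $J\gamma'(0)$ is a nonzero vector of $\im B(0)$, so the leading coefficient is nonzero by~\eqref{eq:notin}. Hence $F_k$ points to the same side of the sliding direction on both halves of the arc, say to the left.

Along our solution, $V_0$ decreases at a uniform rate on orbit segments and changes at a bounded rate on slides. So the total sliding time is infinite. Since $|\dot s|\ge\rho$ on slides, some point is visited twice. The solution therefore contains an oriented Jordan curve $\Lambda$ made of finitely many orbit segments and at least one slide. By uniqueness of solutions, orbits of $F_k$ can join $\Lambda$ only at its slides, and they do so from the right. So the left component of $\R^2\setminus\Lambda$ cannot be left by an orbit, and it contains $e_1$.

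Let $\gamma(s)$ be a point of $\Lambda\cap\Gamma$ with least $|s|$. The curve $\Lambda$ leaves this point along an orbit. Whether it arrives along an orbit or along a slide, the direction $-s\gamma'(s)$ points into the right component. But the subarc from $\gamma(s)$ to $e_1$ does not meet $\Lambda$ again, so $e_1$ lies in the right component. This contradiction proves the claim.

\smallskip
\emph{Step 5: the function $V$.} Let $V_1$ be given by Lemma~\ref{lem:conv} for $\mathcal F$, and choose $\varepsilon>0$ with $\{V_1\le\varepsilon\}\subset\operatorname{int}\Omega$. Take a smooth unbounded $\alpha$ that vanishes on $[0,\varepsilon]$ and has $\alpha'>0$ afterwards. Take a smooth $\beta$ that is the identity near $0$, has $\beta'>0$ on $[0,4\rho^2)$ and is constant afterwards. Extend $\beta(W_0)$ by this constant outside $\Omega$, and set $V:=\alpha(V_1)+\beta(W_0)$.

Both summands have nonpositive derivative along every velocity of $\mathcal F$, and at each $x\ne e_1$ one of them has negative derivative. Applying this to $F_k$ and to $-s\gamma'(s)$ proves the lemma.
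\end{proof}

\subsection{Matching the Local and the Global Function}

With $\varphi$ from Lemma~\ref{lem:mono}, define $W:=\varphi(s)+|y|^2$ near $\Gamma$.

\begin{lemma}\label{lem:match}
There is a Lyapunov pair $(\tilde k,\tilde V)$ with $\tilde V=W$ near $\Gamma_2:=\gamma([-2,2])$.
\end{lemma}

Intuitively, the drift almost vanishes near the arc, so a function can be made to decrease there as soon as the input acts on it. It is enough to preserve this property while deforming $V$ into $W$.

\begin{proof}
Let $(k,V)$ be as in Lemma~\ref{lem:mono}. Then $V=W$ on $\Gamma$, and on a set $\{|s|\le s_0,\ |y|\le s_0\}$ with $0<s_0<1$. Put $p_0(s):=dV(\gamma(s))$ and $p_1(s):=dW(\gamma(s))=\varphi'(s)\,ds$. For $0<|s|<3$, both satisfy
\begin{equation}\label{eq:cov}
p\,\gamma'(s)=\varphi'(s),\qquad p\,B(s)\ne0 .
\end{equation}
For $p_0$ this follows from $dV\,F_k<0$ and~\eqref{eq:tan}, and for $p_1$ from Lemma~\ref{lem:local}(ii).

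We connect them by a smooth family
\[
p_\lambda=(1-\lambda)p_0+\lambda p_1+r_\lambda,\qquad\lambda\in[0,1],
\]
that satisfies~\eqref{eq:cov}, where $r_\lambda\gamma'=0$, and $r_\lambda(s)=0$ if $\lambda\in\{0,1\}$ or $|s|\le s_0$.

Suppose $m\le2$, and put $b_j:=p_jB$. Identify $\R^m$ with $\R$ or $\mathbb C$. The quotient $b_1/b_0$, extended by $1$ at $s=0$, never vanishes and equals $1$ for $|s|\le s_0$. So it equals $e^{\ell(s)}$ for a smooth $\ell$ vanishing there, which is real if $m=1$. By~\eqref{eq:notin}, $[\gamma'\ \ B]$ has full column rank. Set
\[
r_\lambda:=\big[\,0\ \ \ b_0e^{\lambda\ell}-(1-\lambda)b_0-\lambda b_1\,\big]\,[\gamma'\ \ B]^\dagger .
\]
Then $p_\lambda B=b_0e^{\lambda\ell}\ne0$ for $s\ne0$.

Suppose $m\ge3$. Take $r_\lambda:=\lambda(1-\lambda)\psi(s)\,w^\top dy$, where $w\in\R^{n-1}$ and $\psi$ is smooth and vanishes exactly on $[-s_0,s_0]$. Consider $p_\lambda B\in\R^m$ as a function of $(w,\lambda,s)$, for $0<\lambda<1$ and $s_0<|s|<3$. At a zero we have $\gamma'\notin\im B$, because $p_\lambda\gamma'\ne0$. Since $\ker dy=\R\gamma'$, the matrix $dy\,B$ then has rank $m$, so the derivative in $w$ is onto. As $2<m$, Lemma~\ref{lem:sard} gives a $w$ without zeros.

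Now define, near $\Gamma_2$,
\[
Z_\lambda:=(1-\lambda)V+\lambda W+r_\lambda(s)N(s)y .
\]
Then $Z_0=V$ and $Z_1=W$. On the curve, $Z_\lambda=\varphi$ and $dZ_\lambda=p_\lambda$. In particular, $|\partial_\lambda Z_\lambda(x)|=O(\dist(x,\Gamma_2))$.

For every small $\varepsilon>0$ there is a smooth $\chi:X\to[0,1]$, equal to one near $\Gamma_2$ and supported within distance $\varepsilon$ of it, with $\dist(x,\Gamma_2)\,|d\chi(x)|\le\varepsilon$. To obtain it, average sufficiently many cutoffs whose gradients are $O(4^j/\varepsilon)$ and are supported in the disjoint shells $4^{-j}\varepsilon/2\le\dist(x,\Gamma_2)\le4^{-j}\varepsilon$.

Set $\tilde V(x):=Z_{\chi(x)}(x)$, extended by $V$. This function is smooth and proper, and it equals $W$ near $\Gamma_2$. For small $\varepsilon$ it equals $V$ outside the compact set $S:=\operatorname{supp}\chi\cap\{|s|\ge s_0\}\subset\Oc$. On $S$,
\[
d\tilde V(x)=p_{\chi(x)}(s)+O(\varepsilon),\qquad F(x,\bar u(s))=O(\varepsilon).
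\]
By~\eqref{eq:cov} and compactness, $|d\tilde V\,G|$ lies on $S$ between two positive constants independent of small $\varepsilon$. So there is $\eta>0$, independent of $\varepsilon$, such that $u=\bar u(s)-\eta\,(d\tilde V\,G)^\top$ belongs to $U$. This input gives
\[
d\tilde V\,F(x,u)=O(\varepsilon)-\eta\,|d\tilde V\,G|^2,
\]
which is negative on a neighborhood of $S$ if $\varepsilon$ is small. Blending it with $k$, by a cutoff that equals one near $S$, yields $\tilde k$.
\end{proof}

\subsection{Constructing the Controller}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Let $(\tilde k,\tilde V)$ be as in Lemma~\ref{lem:match}, and consider the tubes
\[
K:=\{|s|\le1,\ |y|\le r\},\qquad K^+:=\{|s|\le2,\ |y|\le2r\}.
\]
Choose $r>0$ so small that $K^+\subset\Oc$, and that $\tilde V=W$ and~\eqref{eq:local} hold near $K^+$. For small $\delta>0$, let $\kappa_i(x):=\kappa\big(x,-\delta(s-s_i)\big)$. Under $\kappa_i$,
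\begin{equation}\label{eq:Wdot}
\dot W\le-\delta\varphi'(s)(s-s_i)-2c|y|^2+2C\delta|y||s-s_i| .
\end{equation}
If $|y|\ge r$, the right side is at most $-2cr^2+O(\delta)$. If $1\le|s|\le2$, then $\varphi'(s)(s-s_i)$ is bounded below by a positive constant, and the sum of the last two terms is at most $O(\delta^2)$. So, for small $\delta$, we have $\dot W<0$ on $K^+\setminus\operatorname{int}K$ for every $i$. For small $\delta$, \eqref{eq:local} also gives $s\dot s<0$ at $|s|=1$ and $y^\top\dot y<0$ at $|y|=r$.

Let $\zeta:X\to[0,1]$ be smooth, equal to one near $K$ and supported in $\operatorname{int}K^+$. Define
\[
k_i:=\zeta\kappa_i+(1-\zeta)\tilde k .
\]
These laws are smooth, take values in $U$, and equal $k_0$ outside a compact subset of $\Oc$. Since $F$ is affine in $u$ and $e_1\in\operatorname{int}K$, we have $d\tilde V\,F_{k_i}<0$ on $X\setminus\operatorname{int}K$ for all $i$.

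Consider any switching signal. Until a solution reaches $K$, it stays in a compact sublevel set of $\tilde V$, on which $\tilde V$ decreases at a uniform rate. So it reaches $K$ in finite time. It then stays in $K$, since all modes point inward on $\partial K$. This proves item (ii) of Problem~\ref{prob}.

Under the constant signal $i$, in $K$ we have $\dot s=-\delta(s-s_i)$ and $\frac{d}{dt}|y|\le-c|y|+C\delta|s-s_i|$ almost everywhere. So $e_i$ attracts $K$ and is locally exponentially stable. Hence $k_i$ is a smooth stabilizer of $e_i$, which proves item (i).
\end{proof}

\section{UNAVOIDABLE INSTABILITY}\label{sec:obs}

\subsection{Arbitrary Switching}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Renumber so that the first two targets lie in different components of $\Ec(\Oc)$. Let $Y_i$ be the vector field of~\eqref{eq:cl} in mode $i$, and put
\[
Y(\xi,\theta):=(1-\theta)Y_1(\xi)+\theta Y_2(\xi),\qquad\xi=(x,z),\quad\theta\in[0,1].
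\]
We first show that $Y$ has a zero $(\xi^*,\theta)$ with $\xi^*\notin K$. Suppose not. Take a bounded open $D\supset K$ whose closure lies in $X\times\R^q$. By item (i), the only zero of $Y_i$ is $(e_i,z_i)$. Lemma~\ref{lem:deg} then gives a connected set of zeros containing $(e_1,z_1,0)$ and $(e_2,z_2,1)$. Since $F$ is affine in $u$ and $U$ is convex, the continuous map
\[
(x,z,\theta)\mapsto\big(x,\ (1-\theta)k_1(x,z)+\theta k_2(x,z)\big)
\]
sends this set into $\Ec(\Oc)$. The image contains both targets, because $u_i$ is the only equilibrium input at $e_i$. This is a contradiction.

It remains to keep a switched solution near $\xi^*$. Let $\mathcal B_0\subset(X\times\R^q)\setminus K$ be a closed ball of radius $r_0$ around $\xi^*$, and let $L$ be a Lipschitz constant of $Y_1,Y_2$ on it. Let $\mathcal B_j$ be the concentric ball of radius $r_j:=r_0(e^{-L}/2)^j$. Backward solutions of $Y(\cdot,\theta)$ from $\mathcal B_{j+1}$ stay within distance $r_j/2$ of $\xi^*$ for one time unit.

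On $[j,j+1)$, let $\sigma$ alternate periodically between modes $1$ and $2$ in the proportions $1-\theta$ and $\theta$. By first-order averaging, if the period is small enough, backward switched solutions starting in $\mathcal B_{j+1}$ at time $j+1$ stay in $\mathcal B_j$ until time $j$. Transporting $\mathcal B_j$ from time $j$ back to time $0$ therefore gives a decreasing sequence of nonempty compact sets. A solution starting in their intersection stays in $\mathcal B_0$ forever.
\end{proof}

\begin{remark}
The global CLFs of~\cite{nayak} need only decrease outside target sets. The obstruction applies to them as well. Let $X=\R^n$ and $q=0$, and let $Y_i$ strictly decrease a proper $C^1$ function outside a compact set $\mathcal T_i$. Then the zeros of $Y_i$ lie in $\mathcal T_i$, and its degree on large balls is $(-1)^n$~\cite{kz}. The same proof shows that item (ii) of Problem~\ref{prob} requires a component of $\Ec(\Oc)$ that meets both $\mathcal T_1\times U$ and $\mathcal T_2\times U$.
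\end{remark}

\subsection{Dwell Time}

Theorem~\ref{thm:nec} excludes ultimate boundedness, and its signals switch ever faster. For the motivating example we obtain unbounded solutions under arbitrarily slow switching.

\begin{proposition}
For the plant~\eqref{eq:ex}, all equilibria are regular, and $e_1=(0,0)$ and $e_2=(0,2\pi)$ have smooth stabilizers. Let $k_1,k_2:\R^2\to(-2,2)$ be any locally Lipschitz laws that make $e_1$ and $e_2$, respectively, GAS. Then, for every $\tau>0$, some signal that switches only at multiples of $\tau$ has a solution with $x_1(t)\to\infty$. If $\tau<\pi/4$, this solution can start at $e_1$.
\end{proposition}

\begin{proof}
The equilibria have $u=0$ and $x_2\in\pi\mathbb Z$, and each linearization is a double integrator with nonzero gains. Consider
\[
u=-\frac{\sin x_2}{\cosh^2x_1}-\tanh\eta,\qquad\eta:=x_2+\tanh x_1 .
\]
Then $|u|<2$. After removing the positive factor $1/(1+x_1^2)$, the closed loop is $\dot\eta=-\tanh\eta$, $\dot x_1=\sin(\eta-\tanh x_1)$. Here $\eta\to0$, and $x_1\dot x_1<0$ whenever $|\eta|<|\tanh x_1|$, so $x_1\to0$. Both eigenvalues at the origin equal $-1$. This is a smooth stabilizer of $e_1$, and its translate by $2\pi$ in $x_2$ is one of $e_2$.

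Now take any $k_1,k_2$ as in the statement. The law $k_2$ cannot vanish on the line $x_2=0$, since this would create a second equilibrium. It cannot be negative there, since the half-plane $x_2\le0$ would be invariant. So $k_2>0$ on $x_2=0$. Likewise, $k_1<0$ on $x_2=\pi$.

Start at $(a,0)$, where $a\ge0$ and $4\tau<\pi(1+a^2)$. At each multiple of $\tau$, select mode $2$ if $x_2\le\pi/2$, and mode $1$ otherwise. In the strip $0\le x_2\le\pi$ the coordinate $x_1$ is nondecreasing, so $x_2$ changes by less than $\pi/2$ per period. Mode $2$ therefore cannot reach the upper edge, and it cannot cross the lower one. Mode $1$ cannot reach the lower edge or cross the upper one. The solution stays in the strip.

Suppose that $x_1$ is bounded. Then $\sin x_2(t)$ is nonnegative, integrable and uniformly continuous, so it tends to zero. Hence $x_2\to0$ or $x_2\to\pi$. In the first case the mode is eventually $2$, which forces $x_2\to2\pi$. In the second it is eventually $1$, which forces $x_2\to0$. Both are contradictions.
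\end{proof}

Thus the dwell-time remedy suggested in~\cite{nayak} needs further assumptions for nonlinear plants, if one dwell time is to serve all initial states. In contrast, Theorem~\ref{thm:suf} solves Problem~\ref{prob} for~\eqref{eq:ex}, with $\Oc=\R^2$, whenever the targets are $e_1$ and finitely many other points of the line $x_2=0$.

\section{CONCLUSION}

We related the instability of context-triggered switching to the equilibrium set of the plant. Under the assumptions of Corollary~\ref{cor:iff}, the low-level laws alone can guarantee ultimate boundedness exactly when the targets are connected by equilibria. One global stabilizer then yields stabilizers for all targets, with a common basin. When the targets are not connected, no redesign of the CLFs helps. One must restrict the environment or leave the class of controllers~\eqref{eq:cl}, for instance by letting the logical layer also switch on the state.

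Two questions remain open: whether static laws suffice for $n=3$, and what happens for single-input plants when the connecting arc contains uncontrollable equilibria. The construction also gives no bound on the time needed to travel between targets.

\end{document}
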